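\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fv}{\mathfrak v}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title[Exact lower tails with a rotated potential]{Exact lower tails of the top eigenvalue for a tridiagonal matrix with a rotated random potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take the Jacobi matrix of the Hermite polynomials, scaled so that its spectrum fills $[-2,2]$. Add a diagonal matrix of i.i.d.\ potentials, damped by $N^{-\alpha}$ and conjugated by an independent Haar orthogonal matrix. Han gave upper bounds for the probability that the top eigenvalue falls below a fixed $\lambda<2$. We find the exact logarithmic asymptotics for every $\alpha>0$, when the left tail of the potentials is polynomial or of Weibull type with exponent $\beta>0$. The speeds are $N\log N$ and $N^{1+\alpha\beta}$ respectively. The rates are explicit, except for Weibull tails with $\alpha\beta=1$, where we obtain a variational formula. In that critical case the rate at $\lambda=2-\delta$ is asymptotic, as $\delta\to0$, to an explicit multiple of $\delta^{\max\{\beta,\,3/2+\beta/(1+\beta)\}}$. The exponent is $13/6$ for Gaussian potentials, and it has a transition at $\beta=(3+\sqrt{33})/4$.
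\end{abstract}

\maketitle

\section{Introduction}

The tridiagonal model of the Gaussian beta ensembles \cite{DE} becomes deterministic at zero temperature. The resulting symmetric $N\times N$ matrix $G_N$ has zero diagonal and off-diagonal entries $\sqrt{(N-1)/N},\dots,\sqrt{1/N}$. Its eigenvalues $x_1\ge\dots\ge x_N$ are rescaled zeros of a Hermite polynomial. They lie in $[-2,2]$, and their empirical measure converges to the semicircle law $\sigma(dx)=\frac1{2\pi}\sqrt{4-x^2}\,dx$. Han \cite{Han} introduced the perturbation
\begin{equation}\label{model}
G_N^\alpha=G_N+N^{-\alpha}\,U\diag(\fa(1),\dots,\fa(N))\,U^T,\qquad \alpha>0,
\end{equation}
as a companion to the random Schr\"odinger operator with vanishing potential. Here the $\fa(i)$ are i.i.d.\ copies of a real random variable $\fa$, and $U$ is an independent Haar orthogonal matrix. We write $\lambda_1(N)$ for the top eigenvalue of \eqref{model} and study
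\[
P_N(\lambda)=\PP(\lambda_1(N)<\lambda),\qquad \lambda<2 .
\]

For Weibull tails with exponent $\beta$, \cite[Theorem 1.5]{Han} bounds $P_N(\lambda)$ by $\exp(-cN^{1+\alpha\beta})$ when $\beta\ge2$, and by $\exp(-cN^{c'+\alpha\beta})$ with a small $c'>0$ when $\beta<2$. For polynomial tails the bound is a negative power of $N$. No lower bound is given, and the optimality of these estimates is left open. We determine how far they can be improved, by proving matching upper and lower bounds.

The model has two sources of randomness, and they compete. Moving a positive fraction of the potentials costs $N^{1+\alpha\beta}$ on the logarithmic scale, while aligning $U$ with the eigenvectors of $G_N$ costs $N^2$. The most delicate case is $\alpha\beta=1$. It contains Gaussian potentials of size $N^{-1/2}$, which is the size of the diagonal entries in \cite{DE}.

Several neighbouring problems have been studied. For $A+UBU^*$ with $A,B$ deterministic, Guionnet and Ma\"ida \cite{GM} treat deviations of the top eigenvalue at speed $N$, and \cite{BGM} treats perturbations of finite rank. At that speed the top eigenvalue cannot enter the bulk. Bounds at speed $N^2$ for the empirical measure of such sums are proved in \cite{BGH}. For Wigner matrices with stretched exponential tails, Bordenave and Caputo \cite{BC} show that the empirical measure deviates to free convolutions $\sigma\boxplus\nu$, and the same mechanism appears below when $\alpha\beta<1$. For the Gaussian ensembles the left tail rate vanishes at the edge like $\delta^3$, in agreement with the Tracy--Widom tail \cite{DM}. The critical case of \eqref{model} has the same speed $N^2$, but its edge exponent varies continuously with $\beta$.

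\subsection{Statement of main results}

We assume that, for some $\beta>0$ and $C>0$, one of the following holds as $t\to\infty$:
\begin{align}
-\log\PP(\fa<-t)&\sim Ct^\beta,\tag{W}\label{W}\\
-\log\PP(\fa<-t)&\sim \beta\log t.\tag{P}\label{P}
\end{align}
Nothing is assumed about the right tail. In \cite{Han} the left tail is only bounded from above. Some lower bound on it is needed here, since $P_N(\lambda)=0$ for large $N$ if $\fa\ge0$. The symmetric laws allowed in \cite{Han} satisfy \eqref{W} or \eqref{P}.

For $\beta\ge1$ put $J_\beta(\lambda)=(2-\lambda)^\beta$. For $\beta<1$ put
\begin{equation}\label{J}
J_\beta(\lambda)=\min\Big\{(2-\lambda)^\beta,\ \min_{z>0:\ z^2-\lambda z+\beta\le0}\frac{z^\beta(z^2-\lambda z+1)}{\beta^\beta(1-\beta)^{1-\beta}}\Big\},
\end{equation}
where $\min\emptyset=\infty$.

\begin{theorem}\label{T1}
Fix $\alpha>0$ and $\lambda<2$.
\begin{enumerate}
\item (Aligned regime) If \eqref{W} holds and $\alpha\beta>1$, then
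\[
\lim_{N\to\infty}\frac{\log P_N(\lambda)}{N^{1+\alpha\beta}}=-C\int(x-\lambda)_+^\beta\,\sigma(dx).
\]
\item (Free regime) If \eqref{W} holds and $\alpha\beta<1$, then
\[
\lim_{N\to\infty}\frac{\log P_N(\lambda)}{N^{1+\alpha\beta}}=-CJ_\beta(\lambda).
\]
\item (Polynomial tails) If \eqref{P} holds, then
\[
\lim_{N\to\infty}\frac{\log P_N(\lambda)}{N\log N}=-\alpha\beta\Big(1-\frac{\max(\lambda,0)^2}4\Big).
\]
\end{enumerate}
\end{theorem}

The critical case needs some notation. For a finite measure or an integrable function $w$, let $g_w(z)=\int (z-x)^{-1}w(dx)$. The Markov--Krein correspondence (see \cite{Ke}) assigns to each measurable $\xi:[-K,K]\to[0,1]$ the unique positive measure $w[\xi]$ on $[-K,K]$ such that
\begin{equation}\label{MK}
1+g_{w[\xi]}(z)=\exp g_\xi(z),\qquad \Im z>0 .
\end{equation}
Its mass is $\int\xi$. For a probability measure $\mu$ and a measure $w$ of mass $m$, set
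\[
H(w|\mu)=\tfrac12\big(m-1-\log m+\KL(\mu\,\|\,w/m)\big),
\]
where $\KL$ is relative entropy, and $H=\infty$ if $m=0$.

Let $\nu$ be a compactly supported probability measure. A \emph{path from $\nu$ to $\sigma$} consists of probability measures $(\mu_t)_{0\le t\le1}$ with $\mu_1=\sigma$, together with a jointly measurable function $\xi_t(x)\in[0,1]$, such that for each $t$
\[
\mu_t((-\infty,x])=\nu((-\infty,x])+\int_0^t\xi_s(x)\,ds\quad\text{for a.e. }x.
\]
Both $\mu_t$ and $\xi$ are then carried by any interval containing the supports of $\nu$ and $\sigma$. Define
\[
\mathcal S(\nu)=\inf_{\text{paths}}\int_0^1H(w[\xi_t]\,|\,\mu_t)\,dt,\qquad
\mathcal R(\nu)=\mathcal S(\nu)-\frac12\int b\,\nu(db)+\frac58 .
\]

\begin{theorem}[Critical regime]\label{T2}
Assume \eqref{W} and $\alpha\beta=1$. For every $\lambda<2$,
\[
-\lim_{N\to\infty}\frac{\log P_N(\lambda)}{N^2}=I(\lambda):=\inf_\nu\Big\{\mathcal R(\nu)+C\int(b-\lambda)^\beta\,\nu(db)\Big\},
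\]
where $\nu$ ranges over compactly supported probability measures on $[\lambda,\infty)$.
\end{theorem}

Our main result evaluates this rate near the edge. With $\mathrm B$ the Beta function, set
\[
p=\frac\beta{1+\beta},\qquad \gamma=\frac32+p,\qquad
c_*=\frac{1+\beta}{2\beta}(2C\beta)^{\frac1{1+\beta}},\qquad
\kappa=\frac{c_*}\pi\,\mathrm B\Big(\frac32,1+p\Big).
\]
The equation $\gamma=\beta$ has the unique positive root $\beta_c=(3+\sqrt{33})/4\approx2.186$.

\begin{theorem}[Edge exponent]\label{T3}
Assume \eqref{W} and $\alpha\beta=1$. As $\delta\downarrow0$,
\[
I(2-\delta)\sim
\begin{cases}
\kappa\,\delta^{\gamma},&0<\beta<\beta_c,\\[2pt]
\big(C^{-1/(\beta-1)}+\kappa^{-1/(\beta-1)}\big)^{1-\beta}\,\delta^{\beta},&\beta=\beta_c,\\[2pt]
C\,\delta^\beta,&\beta>\beta_c .
\end{cases}
\]
In particular, for standard Gaussian potentials and $\alpha=\frac12$,
\[
I(2-\delta)\sim\frac{3\cdot2^{1/3}}{4\pi}\,\mathrm B\Big(\frac32,\frac53\Big)\,\delta^{13/6}.
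\]
\end{theorem}

The cost $C\delta^\beta$ is that of lowering every damped potential by $\delta$. For $\beta<\beta_c$ a sparse construction is cheaper. Each eigenvalue $x_i=\lambda+d_i$ above $\lambda$ receives its own potential, of depth $h_i$, and the corresponding column of $U$ is given squared overlap $y_i=d_i/h_i$ with the eigenvector. The best division of the cost is
\begin{equation}\label{young}
\min_{h,y\ge0,\ hy=d}\Big(Ch^\beta+\frac y2\Big)=c_*d^{\,p},
\end{equation}
and summing over the eigenvalues gives
\begin{equation}\label{edge}
c_*\int(x-2+s)_+^p\,\sigma(dx)=\kappa s^\gamma(1+O(s)),\qquad s\downarrow0 .
\end{equation}
In the Gaussian case this uses about $\delta^{3/2}N$ potentials, of depth about $\delta^{1/3}$, with squared overlaps about $\delta^{2/3}$. Theorem \ref{T3} says that, to leading order, nothing beats a combination of these two constructions.

\begin{remark}
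By Theorems \ref{T1}--\ref{T3}, the speed $N^{1+\alpha\beta}$ found in \cite{Han} for $\beta\ge2$ is optimal, and it is also the true speed for $\beta<2$. Under \eqref{P} the true decay is of the form $N^{-cN}$ rather than $N^{-c}$.
\end{remark}

\begin{remark}
Alignment also affects the upper tail. Suppose that $-\log\PP(\fa>t)\sim Ct^\beta$, that $\alpha\beta>1$ and that $\lambda>2$. Then
\[
N^{-\alpha\beta}\log\PP(\lambda_1(N)>\lambda)\to-C(\lambda-2)^\beta .
\]
Indeed, if $u$ is the first column of $U$, then
\[
\langle u,G_Nu\rangle+N^{-\alpha}\fa(1)\le\lambda_1(N)\le2+N^{-\alpha}\max_i\fa(i),
\]
and $\langle u,G_Nu\rangle>2-\eps$ has probability $e^{-O(N)}$ by \eqref{frame} below. So the rate $C\big((\lambda+\sqrt{\lambda^2-4})/2\big)^\beta$ stated in \cite[Theorem 1.5(1)]{Han} does not hold when $\alpha\beta>1$.
\end{remark}

\begin{remark}
Lemma \ref{wishart}, a tool for Theorem \ref{T2}, is a variational principle for interlacing arrays. Principles of this kind are proved by Johnston and Prochno \cite{JP} for uniform Gelfand--Tsetlin patterns, and by Guionnet and Huang \cite{GH} for discrete walks with a Jack parameter. We need real matrices and measures with atoms, so we give a proof. It borrows the Cauchy regularization of \cite{GZ,GH}, and its maximum principle is in the spirit of \cite{BDLL}. The splitting of the cost into rank one terms in Theorem \ref{T3} is reminiscent of spherical integrals of sublinear rank \cite{HK}.
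\end{remark}

\subsection{Plan of the paper}

Sections \ref{S2}, \ref{S3} and \ref{S4} contain the proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}. Section \ref{S4} estimates $P_N$ directly and uses Section \ref{S3} only for the existence of the limit.

\section{Proof of Theorem \ref{T1}}\label{S2}

We identify vectors with diagonal matrices and scalars with multiples of the identity. By invariance of the Haar measure we may take $G_N=\diag(x_1,\dots,x_N)$. For a symmetric matrix $X$, let $\lambda_i(X)$ be its $i$th largest eigenvalue and $\mu_X$ its empirical measure. Define the continuous function $Q:[0,1]\to[-2,2]$ by $\sigma([Q(t),2])=t$. Then
\begin{equation}\label{quantile}
\max_i|x_i-Q(i/N)|\to0 .
\end{equation}
The same holds in probability for the eigenvalues of a GOE matrix $X^{\rm G}$, whose density is proportional to $e^{-N\Tr X^2/4}$ (see \cite[Chapter 2]{AGZ}). Using the same eigenvectors for both matrices, we can therefore couple them so that
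\begin{equation}\label{goe}
\|U^TG_NU-X^{\rm G}\|\to0\quad\text{in probability}.
\end{equation}

Let $0<\eta\le1$, let $O_0$ be an $N\times r$ matrix with orthonormal columns, and let $O$ consist of $r$ given columns of $U$. Then
\begin{equation}\label{frame}
\PP(\|O-O_0\|\le\eta)\ge(\eta/3)^{rN}.
\end{equation}
Indeed, the orthonormal frames lie in the unit ball of a normed space of dimension $rN$. They are covered by at most $(3/\eta)^{rN}$ balls of radius $\eta$ centred at frames, and all these balls have the same probability.

For symmetric $N\times N$ matrices put
\[
F_N(A,B)=\PP(A\le UBU^T).
\]
This depends only on the two spectra. It is nonincreasing in each $\lambda_i(A)$ and nondecreasing in each $\lambda_i(B)$. Write $\fa_-=\max(-\fa,0)$ and $\fv_i=N^{-\alpha}\fa(i)_-$. For every deterministic $v\in[0,\infty)^N$,
\begin{equation}\label{basic}
F_N(G_N,\lambda+v)\prod_{i=1}^N\PP(\fa<-N^\alpha v_i)\le P_N(\lambda)\le\EE F_N(G_N,\lambda+\fv).
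\end{equation}

\begin{lemma}\label{laplace}
Assume \eqref{W}, and let $\Phi_N(v)=\log F_N(G_N,\lambda+v)-CN^{\alpha\beta}\sum_iv_i^\beta$.
\begin{enumerate}
\item For every uniformly bounded sequence $v=v^{(N)}\ge0$, we have $\log P_N(\lambda)\ge\Phi_N(v)-o(N^{1+\alpha\beta})$.
\item There is a sequence $v=v^{(N)}\ge0$ with $\sum_iv_i^\beta=O(N)$ and $\log F_N(G_N,\lambda+v)=O(N^{1+\alpha\beta})$ such that $\log P_N(\lambda)\le\Phi_N(v)+o(N^{1+\alpha\beta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{basic}, because $\log\PP(\fa<-t)\ge-(1+\eps)Ct^\beta-O_\eps(1)$ for all $t\ge0$.

For (2), let $\eps_N\to0$ so slowly that $\log\EE\exp((1-\eps_N)C\fa_-^\beta)=o(N^{\alpha\beta})$. By \eqref{basic},
\[
\log P_N(\lambda)\le\sup_{v\ge0}\Big\{\log F_N(G_N,\lambda+v)-(1-\eps_N)CN^{\alpha\beta}\sum_iv_i^\beta\Big\}+o(N^{1+\alpha\beta}).
\]
Take $v$ attaining the supremum to within $1$. Comparison with the constant vector $2-\lambda$, for which $F_N=1$, gives the two $O(\cdot)$ bounds. The first of them allows us to drop $\eps_N$.
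\end{proof}

For a probability measure $\nu$ on $[0,\infty)$ let
\[
e(\nu)=\inf\Big\{z+\int\frac{\nu(dv)}{z+v}\ :\ z\in\mathbb R,\ z+v>0\ \ \nu\text{-a.s.}\Big\}.
\]
This is the usual expression for the right edge of a free convolution with $\sigma$ \cite{Bi}. We prove the two facts about it that we need.

\begin{lemma}\label{free}
Let $v=v^{(N)}\ge0$ be deterministic.
\begin{enumerate}
\item Suppose that $z+v_i>0$ for all $i$, and that $z+\frac1N\sum_i(z+v_i)^{-1}\le\lambda-\eps$ for a fixed $\eps>0$ and all large $N$. Then $F_N(G_N,\lambda+v)\to1$.
\item If $\mu_v\to\nu$ weakly and $e(\nu)>\lambda$, then $F_N(G_N,\lambda+v)\le e^{-cN^2}$ for some $c>0$ and all large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $u$ be a standard Gaussian vector. On the unit sphere, the increments of $f\mapsto\langle f,X^{\rm G}f\rangle$ have no larger variance than those of $f\mapsto2N^{-1/2}\langle u,f\rangle$. The Sudakov--Fernique inequality for processes with equal means \cite[Theorem 2.2.3]{AT} gives
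\[
\EE\lambda_1(X^{\rm G}-v)\le z+\EE\sup_{f\in\mathbb R^N}\big(2N^{-1/2}\langle u,f\rangle-\langle f,(z+v)f\rangle\big)=z+\frac1N\sum_i\frac1{z+v_i}.
\]
Gaussian concentration and \eqref{goe} give the claim.

(2) By \eqref{goe} and Pastur's theorem \cite{Pa}, the empirical measure of $U^TG_NU-v$ converges in probability to a law $\mu$ satisfying
\[
g_\mu(\zeta)=\int\frac{\nu(dv)}{\omega(\zeta)+v},\qquad\omega(\zeta)=\zeta-g_\mu(\zeta),\qquad\Im\zeta>0.
\]
Taking imaginary parts gives $\int|\omega(\zeta)+v|^{-2}d\nu\le1$.

Suppose that $\mu((\lambda,\infty))=0$. Then $\omega$ extends continuously to $(\lambda,\infty)$, where it is real and tends to $\infty$ at $\infty$. Fix $\zeta>\lambda$ and put $z=\omega(\zeta)$. By Fatou's lemma, $\int(z'+v)^{-2}d\nu\le1$ for all $z'\ge z$. So any interval of length $\ell$ in $(-\infty,-z]$ has $\nu$-mass at most $\ell^2$, which forces $z+v>0$ almost surely. By uniform integrability, $\zeta=z+\int(z+v)^{-1}d\nu$. Hence $e(\nu)\le\lambda$, a contradiction.

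Thus, with $f(x)=\min(1,(x-\lambda)_+)$, the mean of $N^{-1}\Tr f(U^TG_NU-v)$ has a positive limit. This function of $U$ vanishes on the event defining $F_N$, and it is $4N^{-1/2}$-Lipschitz in Hilbert--Schmidt norm. It is unchanged when a column of $U$ changes sign, so we may take $U\in SO(N)$. The Gromov--Milman inequality \cite[Theorem 4.4.27]{AGZ} says that an $L$-Lipschitz function on $SO(N)$ deviates from its mean by $t$ with probability at most $2e^{-cNt^2/L^2}$. This proves (2).
\end{proof}

\begin{lemma}\label{calc}
The minimum of $\int v^\beta d\nu$ subject to $e(\nu)\le\lambda$ is $J_\beta(\lambda)$. It is attained by a measure with at most two atoms.
\end{lemma}

\begin{proof}
Translating $\nu$ to the right by $\eps$ lowers $e(\nu)$ by $\eps$. So it suffices to minimize over pairs $(\nu,z)$ for which $y=1/(z+v)$ is positive and has mean $\bar y\le\lambda-z$. A point mass $\delta_{v_0}$ is admissible for some $z$ exactly when $v_0\ge2-\lambda$. By Jensen's inequality, replacing an admissible $\nu$ of finite mean by the point mass at its mean preserves admissibility. This settles $\beta\ge1$.

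For $\beta<1$ write $v^\beta=\varphi(y)=(1/y-z)^\beta$. Then
\[
\varphi''(y)=\beta v^{\beta-2}y^{-4}(1+\beta-2zy).
\]
If $z\le0$, then $\varphi$ is convex and a point mass is again optimal.

If $z>0$, then $\varphi$ is decreasing on $(0,1/z]$, and is first convex and then concave. Its tangent at $\beta/z$ passes through $(1/z,0)$. So its convex envelope equals $\varphi$ up to $\beta/z$ and is linear afterwards. The minimum for this $z$ is the value of the envelope at $\lambda-z$, which is less than $1/z$. If $\lambda-z<\beta/z$, it is attained by a point mass. Otherwise it is attained by placing mass $(z^2-\lambda z+1)/(1-\beta)$ at $v=z(1-\beta)/\beta$ and the remaining mass at $0$. This gives \eqref{J}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, case (1)]
If $F_N(G_N,\lambda+v)>0$, the min-max principle gives $\lambda_i(v)\ge(x_i-\lambda)_+$ for all $i$. Lemma \ref{laplace}(2) then gives the upper bound.

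For the lower bound take $v_i=(x_i-\lambda+\eps)_+$. If $\|U-1\|\le\eps/4$, then $U^TG_NU\le G_N+\eps\le\lambda+v$. By \eqref{frame}, $\log F_N(G_N,\lambda+v)=O_\eps(N^2)=o(N^{1+\alpha\beta})$. Apply Lemma \ref{laplace}(1) and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, case (2)]
Take the sequence from Lemma \ref{laplace}(2). Its empirical measures are tight, and $\log F_N(G_N,\lambda+v)=o(N^2)$. By Lemma \ref{free}(2), every limit point $\nu$ has $e(\nu)\le\lambda$. Fatou's lemma and Lemma \ref{calc} give $\liminf\frac1N\sum v_i^\beta\ge J_\beta(\lambda)$, which proves the upper bound.

For the lower bound, translate the optimal measure by $\eps$, and let $v$ take values in its atoms in asymptotically the right proportions. Apply Lemmas \ref{free}(1) and \ref{laplace}(1), and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, case (3)]
If $\lambda\le0$, the lower bound is \eqref{basic} with $v\equiv2-\lambda$. If $\lambda>0$, fix $q\in(1-\lambda^2/4,1)$. Let $v$ have $\lceil qN\rceil$ entries equal to $K$ and the others zero. With $z=\sqrt{1-q}$ and $K$ large,
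\[
z+\frac1N\sum_i\frac1{z+v_i}\le2\sqrt{1-q}+\frac1K<\lambda .
\]
Lemma \ref{free}(1) and \eqref{basic} give $P_N(\lambda)\ge N^{-(\alpha\beta q+o(1))N}$.

For the upper bound, fix $0<q<1-\max(\lambda,0)^2/4$ and $\eps>0$ with $\lambda+\eps<2\sqrt{1-q}$. The probability that more than $qN$ of the $\fv_i$ exceed $\eps$ is at most
\[
2^N\PP(\fa<-\eps N^\alpha)^{qN}=N^{-(\alpha\beta q+o(1))N}.
\]
For any other value of $\fv$, the inequality $U^TG_NU\le\lambda+\fv$ forces a principal submatrix of $U^TG_NU$ to be at most $\lambda+\eps$. This submatrix has size $N-\lfloor qN\rfloor$, and its index set depends only on $\fv$. By \eqref{goe}, its empirical measure tends to the semicircle law of radius $2\sqrt{1-q}$. The concentration argument in Lemma \ref{free}(2) bounds the conditional probability by $e^{-cN^2}$, uniformly in the index set by symmetry. Optimizing over $q$ in both bounds completes the proof.
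\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S3}

We need the asymptotics of $F_N$ at speed $N^2$. Let $u_0,\dots,u_N$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $W=\frac1N\sum_{k=0}^Nu_ku_k^T$. With respect to $\prod_{i\le j}dW_{ij}$, this Wishart matrix has density $Z_N^{-1}e^{-N\Tr W/2}1_{W\ge0}$, where by Stirling's formula
\begin{equation}\label{Z}
Z_N=\Big(\frac2N\Big)^{\frac{N(N+1)}2}\pi^{\frac{N(N-1)}4}\prod_{j=2}^{N+1}\Gamma\Big(\frac j2\Big)=\Big(\frac{2\pi}N\Big)^{N^2/4}e^{-(3/8+o(1))N^2}.
\end{equation}
The spectrum of $B-W$ has the same law as that of $UBU^T-W$, and the latter matrix has density
\begin{equation}\label{density}
X\longmapsto Z_N^{-1}e^{N(\Tr X-\Tr B)/2}F_N(X,B).
\end{equation}
We therefore begin with $B-W$. Let $\mathcal N(\eps)$ be the set of symmetric $N\times N$ matrices $X$ such that $\mu_X$ is within L\'evy distance $\eps$ of $\sigma$.

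\begin{lemma}\label{wishart}
Let $K\ge2$, $\|B_N\|\le K$ and $\mu_{B_N}\to\nu$.
\begin{enumerate}
\item For every sequence $\eps_N\to0$,
\[
\limsup N^{-2}\log\PP\big(B_N-W\in\mathcal N(\eps_N),\ \|B_N-W\|\le K\big)\le-\mathcal S(\nu).
\]
\item If $\eps_N\to0$ slowly enough, then
\[
\liminf N^{-2}\log\PP(B_N-W\in\mathcal N(\eps_N))\ge-\mathcal S(\nu).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the chain $X_{k+1}=X_k-u_ku_k^T/N$. Let $\hat\mu_k=\mu_{X_k}$, and let $\hat w_k$ be the spectral measure of $X_k$ at the vector $u_k/\sqrt N$. By interlacing, $\hat\xi_k(x)=N(\hat\mu_{k+1}-\hat\mu_k)((-\infty,x])$ takes values in $\{0,1\}$. Moreover
\begin{equation}\label{step}
1+g_{\hat w_k}(z)=\frac{\det(z-X_{k+1})}{\det(z-X_k)}=\exp g_{\hat\xi_k}(z),
\end{equation}
so $\hat w_k=w[\hat\xi_k]$.

Let $\pi_\eta(x)=\eta/(\pi(x^2+\eta^2))$ and $H_\eta(w|\mu)=H(w*\pi_\eta|\mu*\pi_\eta)$. We use three properties of $H_\eta$ for measures on $[-K,K]$.
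\begin{itemize}
\item $H_\eta\uparrow H$ as $\eta\downarrow0$, by data processing and lower semicontinuity of $\KL$.
\item For probability measures, $(\mu*\pi_\eta)/\pi_\eta$ is bounded above and below. So $\KL(\mu*\pi_\eta\|\mu'*\pi_\eta)$ is weakly continuous in $(\mu,\mu')$. By compactness it is bounded and uniformly continuous.
\item The map $\xi\mapsto H_\eta(w[\xi]|\mu)\in[0,\infty]$ is continuous in $L^2$, by \eqref{MK} and the previous property. It is also convex. Indeed, $\pi\,(w[\xi]*\pi_\eta)(x)$ equals $e^{\Re g_\xi}\sin(-\Im g_\xi)$ evaluated at $x+i\eta$, and this is log-concave in $\xi$.
\end{itemize}

\emph{Step 1: the upper bound.} Take $X_0=B_N$. On the event in (1), $\|X_k\|\le K$ for all $k$, because the chain is decreasing. Fix $\eta,\eps\in(0,1)$. Split $[-K,K]$ into $L$ intervals, so short that collapsing each of them to a point changes $H_\eta$ by at most $\eps$. If $\|X_k\|\le K$ and $X_k$ has $n_j$ eigenvalues in the $j$th interval, then
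\[
NH_\eta(\hat w_k|\hat\mu_k)\le\eps N+\sum_{j:\,n_j>0}T_j,\qquad T_j=\frac{n_j}2(y_j-1-\log y_j).
\]
Here, given the past, the $n_jy_j$ are independent $\chi^2_{n_j}$ variables. Chernoff's bound gives $\PP(T_j>t)\le2e^{-t}$, so $\EE e^{(1-\eps)T_j}\le2/\eps$. Therefore
\[
\EE\exp\Big((1-\eps)N\sum_{k<N}H_\eta(\hat w_k|\hat\mu_k)1_{\|X_k\|\le K}\Big)\le e^{\eps N^2}(2/\eps)^{LN}.
\]

Suppose that the event in (1) has probability at least $e^{-sN^2}$ along a subsequence. By Markov's inequality and a diagonal argument, we can choose outcomes in this event such that
\[
\limsup\frac1N\sum_{k<N}H_\eta(\hat w_k|\hat\mu_k)\le s\quad\text{for every }\eta>0 .
\]
Along a further subsequence, $\hat\xi_{\lfloor Nt\rfloor}(x)$ converges weakly in $L^2([0,1]\times[-K,K])$ to some $\xi_t(x)$. Integrating in time shows that $\hat\mu_{\lfloor Nt\rfloor}\to\mu_t$ for each $t$, where $(\mu_t,\xi_t)$ is a path from $\nu$ to $\sigma$. By uniform continuity we may replace $\hat\mu_{\lfloor Nt\rfloor}$ by $\mu_t$ in the last bound.

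The functional $\xi\mapsto\int_0^1H_\eta(w[\xi_t]|\mu_t)dt$ is convex, and it is lower semicontinuous in $L^2$ by Fatou's lemma. Hence it is weakly lower semicontinuous, and its value at the limit is at most $s$. Letting $\eta\downarrow0$ gives $\mathcal S(\nu)\le s$, which proves (1).

\emph{Step 2: a change of measure.} Fix a path of finite cost and $\eta\in(0,1)$. Constants $c$ may depend on $K$ and $\eta$. Put
\[
w_t=w[\xi_t],\qquad m_t=w_t(\mathbb R)\le2K,\qquad\rho_t=\mu_t*\pi_\eta,\qquad\phi_t=\frac{w_t*\pi_\eta}{\mu_t*\pi_\eta}.
\]
Finiteness of the cost gives $\int_0^1|\log m_t|dt<\infty$. For $|s|\le K$, the function $x\mapsto\pi_\eta(x-s)/\pi_\eta(x)$ is bounded above and below, and its first two derivatives are $O(1/(1+x^2))$. Hence
\begin{equation}\label{phi}
m_t/c\le\phi_t\le cm_t,\qquad|\phi_t'(x)|+|\phi_t''(x)|\le c/(1+x^2).
\end{equation}

Take $B_N$ diagonal, and let $E_N$ be a typical sample of a diagonal matrix with i.i.d.\ entries of density $\pi_\eta$. Then $X_0=B_N+E_N$ satisfies $\hat\mu_0\to\rho_0$. For large $N$, at most $\sqrt\eta N$ entries of $E_N$ exceed $\sqrt\eta$ in modulus. We regard $E_N$ as deterministic.

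Let $\phi^k=N\int_{k/N}^{(k+1)/N}\phi_t\,dt$. Define a law $\mathbb Q$ by letting $u_k$, for $k<N$ and given the past, be centred Gaussian with covariance $\phi^k(X_k)$. We claim that
\begin{equation}\label{track}
\hat\mu_{\lfloor Nt\rfloor}\to\rho_t\quad\text{in $\mathbb Q$-probability, for each }t\in[0,1].
\end{equation}
Granting this, Jensen's inequality and dominated convergence give
\[
\frac{\KL(\mathbb Q\|\PP)}{N^2}\le\frac12\int_0^1\EE_{\mathbb Q}\int(\phi_t-1-\log\phi_t)\,d\hat\mu_{\lfloor Nt\rfloor}\,dt\longrightarrow\int_0^1H_\eta(w_t|\mu_t)\,dt,
\]
and the limit is at most the cost of the path.

Removing $E_N$ moves the empirical measure by at most $\sqrt\eta$ in L\'evy distance, and $\rho_1$ is within $\sqrt\eta$ of $\sigma$. The last vector $u_N$ contributes at most $1/N$. So the event $\mathcal E=\{B_N-W\in\mathcal N(3\sqrt\eta)\}$ satisfies $\mathbb Q(\mathcal E)\to1$. The entropy inequality $\log\PP(\mathcal E)\ge-(\KL(\mathbb Q\|\PP)+\log2)/\mathbb Q(\mathcal E)$ and a diagonal argument now give (2). It remains to prove \eqref{track}.

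\emph{Step 3: the limit equation.} We have $X_N\le X_k\le X_0$ and $\EE_{\mathbb Q}\Tr(X_0-X_N)\le cN$. Also, each step changes the distribution function of $\hat\mu_k$ by at most $1/N$. So the processes $t\mapsto\hat\mu_{\lfloor Nt\rfloor}$ are tight, with continuous limit points.

Put $\Theta_\mu(z)=\int\arg(z-x)\,\mu(dx)$ for $\Im z>0$. By \eqref{step},
\[
\Theta_{\hat\mu_{k+1}}(z)-\Theta_{\hat\mu_k}(z)=N^{-1}\Im g_{\hat\xi_k}(z)=N^{-1}\arg(1+g_{\hat w_k}(z)),
\]
where the last argument lies in $(-\pi,0)$. Given the past, $g_{\hat w_k}(z)$ has mean $g_{\phi^k\hat\mu_k}(z)$ and variance $O_z(1/N)$. For almost every $t$ we have $m_t>0$ and $\phi^{\lfloor Nt\rfloor}\to\phi_t$ locally uniformly, by Lebesgue differentiation and \eqref{phi}. By bounded convergence, every limit point $(\tilde\mu_t)$ almost surely satisfies
\begin{equation}\label{pde}
\Theta_{\tilde\mu_t}(z)=\Theta_{\rho_0}(z)+\int_0^t\arg\big(1+g_{\phi_s\tilde\mu_s}(z)\big)\,ds,\qquad\Im z>0 .
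\end{equation}
The family $(\rho_t)$ also solves \eqref{pde}, because
\[
\Theta_{\rho_t}(z)-\Theta_{\rho_0}(z)=\int_0^t\Im g_{\xi_s}(z+i\eta)\,ds,\qquad1+g_{\phi_s\rho_s}(z)=\exp g_{\xi_s}(z+i\eta).
\]

\emph{Step 4: uniqueness.} Let $\Delta_t=\tilde\mu_t-\rho_t$. Fix $y>0$ and put
\[
d_t=\sup_x|\Delta_t((-\infty,x])|,\qquad D_t=\sup_x|\Theta_{\Delta_t}(x+iy)|.
\]
The function $-\Theta_{\Delta_t}/\pi$ is the Poisson extension of the distribution function of $\Delta_t$. In particular it vanishes at infinity in $\{\Im z\ge y\}$. The density of $\rho_t$ is at most $1/(\pi\eta)$, so Esseen's smoothing argument gives
\[
d_t\le c(D_t+y).
\]
To see this, note that by monotonicity the distribution function of $\Delta_t$ stays above $d_t-cy$, or below $-d_t+cy$, on some interval of length $6y$, while $\pi_y$ gives mass more than $3/4$ to $[-3y,3y]$.

The integrands in \eqref{pde} are bounded and harmonic in $z$, hence locally equicontinuous. So $D$ is Lipschitz, and at almost every $t$ we can differentiate $D$ and both copies of \eqref{pde}, for all $z$ at once. Fix such a $t$ with $m_t>0$. If $D_t=0$, then $D_t'=0$. Otherwise suppose first that $D_t=\Theta_{\Delta_t}(z)$ at some $z=x+iy$. Since $D_s\ge\Theta_{\Delta_s}(z)$ for all $s$,
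\[
D_t'=\arg\tilde\zeta-\arg\zeta,\qquad\tilde\zeta=1+g_{\phi_t\tilde\mu_t}(z),\quad\zeta=1+g_{\phi_t\rho_t}(z).
\]
By the maximum principle, $z$ maximizes $\Theta_{\Delta_t}$ over the half-plane above it. The $x$ and $y$ derivatives of $\Theta_{\Delta_t}$ are $\Im g_{\Delta_t}$ and $\Re g_{\Delta_t}$. Hence $g_{\Delta_t}(z)$ is real and nonpositive. Now write
\[
\tilde\zeta=\zeta+\phi_t(x)g_{\Delta_t}(z)+r,\qquad r=\int\frac{\phi_t(s)-\phi_t(x)}{s-x}\cdot\frac{s-x}{z-s}\,\Delta_t(ds).
\]
The first factor in the integrand is bounded by $\|\phi_t'\|_\infty$ and has total variation at most $\|\phi_t''\|_1$. The second is bounded by $1$ and has total variation $\pi$. Integration by parts gives $|r|\le cd_t$.

Both $\zeta$ and $\tilde\zeta$ lie in the lower half-plane, and $|\zeta|\ge e^{-2K/\eta}$. The point $\zeta+r$ is obtained by moving $\tilde\zeta$ horizontally to the right, which increases the argument. Thus
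\[
D_t'\le\arg(\zeta+r)-\arg\zeta\le\pi|r|/|\zeta|\le c(D_t+y).
\]
The case $D_t=-\Theta_{\Delta_t}(z)$ is symmetric. The constants do not depend on $y$, and $D_0=0$. So Gronwall's lemma gives $d_t\le cy$. Letting $y\to0$ shows that $\tilde\mu_t=\rho_t$, which proves \eqref{track}.
\end{proof}

The next lemma lets us discard or restore a small fraction of the eigenvalues. We write $a_{[i,j]}=(a_i,\dots,a_j)$.

\begin{lemma}\label{cut}
Let $a,b\in\mathbb R^N$ have nonincreasing entries, and let $N=n+r$ with $n,r\ge1$.
\begin{enumerate}
\item $F_N(a,b)\le\min\{F_n(a_{[1,n]},b_{[1,n]}),\,F_n(a_{[r+1,N]},b_{[r+1,N]})\}$.
\item Suppose that $a,b\in[-K,K]^N$ and $0<\eta<1$. Let $b'$ be $b$ with its last $r$ entries replaced by $K$. Then $F_N(a,b'+4K\eta)\ge(\eta/3)^{rN}F_n(a_{[1,n]},b_{[1,n]})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The upper left $n\times n$ corner of $UbU^T$ is orthogonally invariant, and by interlacing its $i$th eigenvalue is at most $b_i$. This gives the first bound. The second follows from $F_N(a,b)=F_N(-b,-a)$.

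(2) Let $E$ be the span of the last $r$ columns of $U$, and let $E_0$ be the span of the last $r$ coordinate vectors. By \eqref{frame}, with probability at least $(\eta/3)^{rN}$ all principal angles between them have sine at most $\eta$. Rotating through these angles gives an orthogonal matrix $T=T(E)$ with $TE_0=E$ and $\|T-1\|\le2\eta$. Given $E$, the matrix $T^TUb'U^TT$ has the law of $Vb_{[1,n]}V^T\oplus K$, with $V$ Haar on $O(n)$. It differs from $Ub'U^T$ by at most $4K\eta$ in norm.
\end{proof}

\begin{lemma}\label{order}
Let $\nu$ be a compactly supported probability measure.
\begin{enumerate}
\item If $B_N$ is uniformly bounded and $\mu_{B_N}\to\nu$, then
\[
\limsup N^{-2}\log F_N(G_N,B_N)\le-\mathcal R(\nu).
\]
\item For some such sequence with $B_N\ge\min\operatorname{supp}\nu$,
\[
\liminf N^{-2}\log F_N(G_N,B_N)\ge-\mathcal R(\nu).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
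(1) Let $\mathcal V_N=\{X:x_i-2\eps_N\le\lambda_i(X)\le x_i\text{ for all }i\}$. If $\eps_N\to0$ slowly, then $X^{\rm G}-\eps_N\in\mathcal V_N$ with probability tending to one. On this event the GOE density is $(2\pi/N)^{-N^2/4}e^{-(1/4+o(1))N^2}$. By \eqref{Z}, the volume of $\mathcal V_N$ is therefore $Z_Ne^{(5/8+o(1))N^2}$.

On $\mathcal V_N$ we have $\Tr X=o(N)$ and $F_N(X,B_N)\ge F_N(G_N,B_N)$. Integrating \eqref{density} gives
\[
\PP(B_N-W\in\mathcal V_N)\ge F_N(G_N,B_N)\exp\Big(N^2\Big(\frac58-\frac12\int b\,d\nu+o(1)\Big)\Big).
\]
Now apply Lemma \ref{wishart}(1), with $K\ge3$.

(2) We may assume that $\mathcal R(\nu)<\infty$. Choose nonincreasing vectors $b=b^{(N)}$ with entries in $\operatorname{supp}\nu\subset[-K,K]$, where $K\ge2$, such that $\mu_b\to\nu$. Take $\eps_N$ from Lemma \ref{wishart}(2), and write $\mathcal N=\mathcal N(\eps_N)$. Comparing \eqref{density} for $B=b$ and for $B=K$ gives
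\[
\PP(b-W\in\mathcal N)\le e^{N(KN-\Tr b)/2}\,\PP(K-W\in\mathcal N)\sup_{X\in\mathcal N}F_N(X,b).
\]
By \cite{HP}, $\mu_W$ satisfies a large deviation principle at speed $N^2$ with good rate function
\[
\mu\mapsto\frac12\int x\,d\mu-\frac12\iint\log|x-x'|\,d\mu\,d\mu-\frac34 .
\]
Since $\iint\log|x-x'|\,d\sigma\,d\sigma=-\frac14$, we get $\PP(K-W\in\mathcal N)\le e^{-(K/2-5/8-o(1))N^2}$. Hence there are matrices $A_N$ with $\mu_{A_N}\to\sigma$ and $F_N(A_N,b)\ge e^{-(\mathcal R(\nu)+o(1))N^2}$.

By \eqref{quantile} there are $1\le r=o(N)$ and $\eps_N'\downarrow0$ such that $\lambda_i(A_N)\ge x_i-\eps_N'$ for all $i\le n=N-r$. Lemma \ref{cut}(1) gives
\[
F_N(A_N,b)\le F_n(x_{[1,n]},b_{[1,n]}+\eps_N').
\]
Apply Lemma \ref{cut}(2) to $x$ and $b+\eps_N'$, with the bound $K+1$ and with $\eta=r/N$. This produces the required $B_N$, at the price of a factor $e^{-o(N^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
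Lemmas \ref{order}(2) and \ref{laplace}(1) give $\liminf N^{-2}\log P_N(\lambda)\ge-I(\lambda)$.

For the converse, take $v$ from Lemma \ref{laplace}(2), and let $b$ be $\lambda+v$ in nonincreasing order. Pass to a subsequence that realizes the upper limit and along which $\mu_b\to\nu$. Then $\int(b-\lambda)^\beta d\nu<\infty$. Let $K$ be large and not an atom of $\nu$. Let $n=N-r$ be the number of indices with $b_i\le K$, so that $n/N\to\theta_K=\nu([\lambda,K])$.

By \eqref{quantile} and uniform continuity of $Q$, there are numbers $\tau_K>0$, tending to $0$ as $K\to\infty$, such that $x_{r+i}\ge\lambda_i(G_n)-\tau_K$ for all $i\le n$ and all large $N$. Lemma \ref{cut}(1), or monotonicity if $r=0$, gives
\[
F_N(G_N,b)\le F_n(G_n,b_{[r+1,N]}+\tau_K).
\]
Let $\nu_K$ be $\nu$ conditioned on $[\lambda,K]$ and translated by $\tau_K$. By Lemma \ref{order}(1) and Fatou's lemma,
\begin{align*}
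-\limsup\frac{\log P_N(\lambda)}{N^2}&\ge\theta_K^2\,\mathcal R(\nu_K)+C\int(b-\lambda)^\beta d\nu\\
&\ge\theta_K^2\,I(\lambda)-C\int(b-\lambda)^\beta\,d(\nu_K-\nu).
\end{align*}
The last expression tends to $I(\lambda)$ as $K\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S4}

Throughout this section \eqref{W} holds, $\alpha\beta=1$ and $\lambda=2-\delta$. Limits are taken in the order $N\to\infty$, then $\delta\to0$, then $\eps\to0$.

We use three standard facts about a $k\times N$ matrix $Y$, $k\le N$, with i.i.d.\ centred Gaussian entries of variance $1/N$.
\begin{itemize}
\item The matrix $(YY^T)^{-1/2}Y$ is distributed as $k$ rows of $U$, and is independent of $YY^T$.
\item With probability tending to one, all singular values of $Y$ are within $\sqrt{k/N}+o(1)$ of $1$ \cite{DS}.
\item For deterministic $A$, the Chevet--Gordon inequality \cite{Go} and Gaussian concentration give
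\begin{equation}\label{chevet}
\EE\|YA\|\le\frac{\|A\|_{\rm HS}+\sqrt k\,\|A\|}{\sqrt N},\qquad\operatorname{Var}\|YA\|\le\frac{\|A\|^2}N .
\end{equation}
\end{itemize}

We first carry out the construction described in the introduction.

\begin{lemma}\label{construct}
Fix $\theta\in(0,1]$ and put $s=\theta\delta$. As $\delta\to0$,
\[
I(2-\delta)\le C(\delta-s)^\beta+(\kappa+o(1))s^\gamma .
\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$. Let $k=\#\{i:x_i>2-2s\}$, so that $k/N\asymp s^{3/2}$. For $i\le k$ put $d_i=(x_i-2+s)_++\eps s$, and let $(h_i,y_i)$ attain the minimum in \eqref{young} with $d=d_i$. Then $h_i\asymp_\eps s^{1-p}$ and $y_i\asymp_\eps s^p$.

Let $D=\diag(2-s-x_i)_{i>k}$, so that $D\ge s$. For $x\le2-2s$ we have $2-s-x\ge(2-x)/2$, and $\int(2-x)^{-1}d\sigma=1$. Hence $N^{-1}\Tr D^{-1}\le3$ for large $N$.

Split $k\times N$ matrices as $Z=(Z_1\ Z_2)$, with $Z_1$ square. Let $\mathcal K$ be the set of $Z$ such that
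\[
\|ZZ^T-1\|\le3\sqrt{k/N},\qquad\|Z_1\|\le3\sqrt{k/N},\qquad\|Z_2D^{-1/2}\|\le3 .
\]
By the facts above, $\PP(Y\in\mathcal K)\ge\frac12$ for small $s$ and large $N$. Let $M=(\diag(\sqrt{y_i})\ \ 0)$. Since $\mathcal K=-\mathcal K$, the Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{CM}
\PP(Y\in M+\mathcal K)\ge\frac12\exp\Big(-\frac N2\sum_{i\le k}y_i\Big).
\end{equation}

Suppose that $Y=M+Z$ with $Z\in\mathcal K$, and set $O=(YY^T)^{-1/2}Y$. We show that
\begin{equation}\label{dominate}
O^ThO\ge G_N-2+s .
\end{equation}
Below, $o(1)$ refers to $s\to0$ with $\eps$ fixed, uniformly in $Z$. We have $\|YY^T-1\|=o(1)$, and the diagonal matrix $h$ has bounded condition number. Hence $O^ThO\ge(1-o(1))Y^ThY$. For $f=(f_1,f_2)\in\mathbb R^k\times\mathbb R^{N-k}$,
\[
h^{1/2}Yf=d^{1/2}f_1+h^{1/2}Z_1f_1+h^{1/2}Z_2f_2 .
\]
Here $\|h\|=o(1)$, $\|Z_1\|=O(s^{3/4})$ and $d\ge\eps s$. So the second term has norm $o(1)|d^{1/2}f_1|$, and the third has norm $o(1)|D^{1/2}f_2|$. It follows that
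\[
\langle f,O^ThOf\rangle\ge(1-o(1))\langle f_1,df_1\rangle-o(1)\langle f_2,Df_2\rangle .
\]
For small $s$ we have $(1-o(1))d_i\ge x_i-2+s$ for all $i\le k$. This proves \eqref{dominate}.

Now take $v_i=\delta-s+h_i$ for $i\le k$, and $v_i=\delta-s$ for $i>k$. The matrix $O^T$ is distributed as the first $k$ columns of $U$. So $F_N(G_N,\lambda+v)$ is at least the right side of \eqref{CM}. Since $\delta=o(h_i)$, Lemma \ref{laplace}(1) gives
\[
I(\lambda)\le C(\delta-s)^\beta+(1+o(1))\limsup_{N\to\infty}\frac1N\sum_{i\le k}\Big(Ch_i^\beta+\frac{y_i}2\Big).
\]
By \eqref{young} and \eqref{edge}, the last term is at most $(\kappa+O(\eps^p)+o(1))s^\gamma$. Let $\eps\to0$.
\end{proof}

Next we show that no configuration is cheaper. Put
\[
\Psi(\delta)=\min_{0\le s\le\delta}\big\{C(\delta-s)^{\max(\beta,1)}+\kappa s^\gamma\big\}.
\]
We have $\gamma>\max(\beta,1)$ for $\beta<\beta_c$, and $\gamma<\beta$ for $\beta>\beta_c$. An elementary minimization shows that $\Psi(\delta)$ is asymptotic to the expression in Theorem \ref{T3} in all three cases.

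\begin{lemma}\label{converse}
As $\delta\to0$, $I(2-\delta)\ge(1-o(1))\Psi(\delta)$.
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. This time let $k=\#\{i:x_i>\lambda\}$, so that $k/N\asymp\delta^{3/2}$, and let $d_i=x_i-\lambda\le\delta$ for $i\le k$.

\emph{Step 1: Gaussian columns.} Let $O$ consist of the first $k$ rows of $U$. If $G_N\le\lambda+U\fv U^T$, then $O\fv O^T\ge d$. Realize $O$ as $(YY^T)^{-1/2}Y$, with $Y$ independent of $\fv$. For small $\delta$, the event $YY^T\ge1-\eps$ has probability at least $\frac12$, and it is independent of $(O,\fv)$. On it, $\lambda_i(Y\fv Y^T)\ge(1-\eps)\lambda_i(O\fv O^T)$. By \eqref{basic},
\begin{equation}\label{event}
P_N(\lambda)\le2\PP(\mathcal E),\qquad\mathcal E=\{\lambda_i(Y\fv Y^T)\ge d_i-\eps\delta\text{ for all }i\le k\}.
\end{equation}

Put $\tau=\delta^{1/\beta}$. Split $\fv=v'+v''$, where $v_j'=\fv_j1_{\fv_j\le\tau}$, and let $\bar v=\frac1N\sum_jv_j'$. Let $y_j$ be the squared norm of the $j$th column of $Y$. Define
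\[
T'=\frac CN\sum_j(v_j')^\beta,\qquad T''=\frac1N\sum_{j:\,\fv_j>\tau}\Big(C\fv_j^\beta+\frac{y_j}2\Big).
\]

\emph{Step 2: the cost of $T'+T''$.} We have $N\fv_j^\beta=\fa(j)_-^\beta$ and $\EE e^{(1-\eps)Ny_j/2}=\eps^{-k/2}$. If $\fv_j>\tau$, then $\fa(j)_-^\beta>N\delta$. In that case, for small $\delta$,
\[
\eps^{-k/2}\le e^{\eps CN\delta/2}\le e^{\eps C\fa(j)_-^\beta/2}.
\]
By independence,
\begin{equation}\label{moment}
\EE e^{(1-\eps)N^2(T'+T'')}\le\big(\EE e^{(1-\eps/2)C\fa_-^\beta}\big)^N=e^{O(N)} .
\end{equation}

\emph{Step 3: small potentials act only through their mean.} Let $\mathcal B$ be the event that $Y\sqrt{v'}$ has more than $\eps k$ singular values above $\sqrt{\bar v}+2\eps\sqrt\delta$. Condition on $\fv$. Since $\sqrt{\tau k/N}=o(\sqrt\delta)$, \eqref{chevet} shows that the set
\[
\{Y:\|Y\sqrt{v'}\|\le\sqrt{\bar v}+\eps\sqrt\delta\}
\]
has probability at least $\frac12$, uniformly in $\fv$. By the Hoffman--Wielandt inequality for singular values, every $Y$ in $\mathcal B$ has squared Hilbert--Schmidt distance at least $\eps^3k\delta/\tau$ from this set. The Gaussian isoperimetric inequality gives
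\begin{equation}\label{bad}
\PP(\mathcal B)\le\exp\Big(-\frac{\eps^3Nk\delta}{2\tau}\Big)\le\exp\big(-c\eps^3\delta^{5/2-1/\beta}N^2\big)\le e^{-\kappa\delta^\gamma N^2}.
\end{equation}
The last step holds for small $\delta$ because $\gamma=\frac52-\frac1{1+\beta}>\frac52-\frac1\beta$.

\emph{Step 4: large potentials pay for each eigenvalue.} For positive semidefinite matrices and $0<p\le1$, McCarthy's inequality \cite{Mc} states that $\Tr(A+B)^p\le\Tr A^p+\Tr B^p$. Apply it to the rank one summands of $Yv''Y^T$. Together with \eqref{young}, it gives
\[
T''\ge\frac{c_*}N\sum_j(v_j''y_j)^p\ge\frac{c_*}N\Tr(Yv''Y^T)^p .
\]

Work on $\mathcal E\setminus\mathcal B$, and suppose first that $\bar v\le\delta$. With $\ell=\lfloor\eps k\rfloor$ we have $\lambda_{\ell+1}(Yv'Y^T)\le\bar v+8\eps\delta$. Weyl's inequality then gives
\[
\lambda_i(Yv''Y^T)\ge d_{i+\ell}-\bar v-9\eps\delta,\qquad i\le k-\ell .
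\]
Therefore
\[
\Tr(Yv''Y^T)^p\ge\sum_{i\le k}(d_i-\bar v)_+^p-k\delta^p\big(\eps+(9\eps)^p\big).
\]
By \eqref{edge}, $T''\ge\kappa(\delta-\bar v)^\gamma-\kappa(\eps'\delta)^\gamma$ for some $\eps'=O(\eps^{p/\gamma})$, uniformly in $\bar v\in[0,\delta]$. Since $T''\ge0$ and $\gamma\ge1$, it follows that
\[
T''\ge\kappa\big((1-\eps')\delta-\bar v\big)_+^\gamma .
\]
This last bound is trivially true when $\bar v>\delta$.

Also $T'\ge C\bar v^{\max(\beta,1)}$. This follows from Jensen's inequality if $\beta\ge1$, and from $v_j'\le1$ if $\beta<1$. So on $\mathcal E\setminus\mathcal B$ we have $T'+T''\ge\Psi((1-\eps')\delta)$.

Combining \eqref{event}, \eqref{moment} and \eqref{bad}, and using $\Psi(\delta)\le\kappa\delta^\gamma$, we obtain
\[
I(2-\delta)\ge(1-\eps)\Psi((1-\eps')\delta)
\]
for all small $\delta$. Since $\Psi$ is asymptotic to a multiple of a power, letting $\eps\to0$ proves the lemma.
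\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Lemma \ref{converse} gives the lower bound on $I$. For the upper bound, apply Lemma \ref{construct} with $\theta=1$ when $\beta<\beta_c$. When $\beta=\beta_c$, apply it with the $\theta\in(0,1)$ that minimizes $C(1-\theta)^\beta+\kappa\theta^\beta$. When $\beta>\beta_c$, Lemma \ref{laplace}(1) with $v\equiv\delta$ gives $I(2-\delta)\le C\delta^\beta$. The Gaussian case is $C=\frac12$ and $\beta=2$.
\end{proof}

\end{document}
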